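# A Kantorovich theorem for generalized equations in Hilbert space with nearly Lipschitz derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized Newton method for $f(u)+g(u)\ni0$ in a Hilbert space, with $g$ maximal monotone and $f'$ weakly coercive at the starting point. We extend Uko's Kantorovich-type theorem to derivatives with a modulus of continuity $Mt+\varepsilon(t)$, where $\varepsilon$ is concave. If the majorant function has a zero, the method converges as soon as $\varepsilon(t)\le\kappa Mt$ for $t\ge\lambda$. Here $\lambda$ is the distance from the first zero of the majorant to its minimum point, and $\kappa$ is a very small absolute constant. Nothing more is required at scales below $\lambda$. The statement becomes false if $\kappa$ is replaced by $42$.

We deduce two-sided bounds for the gap between the threshold for existence of a solution and the threshold for convergence. If a $\theta$-Hölder term of small relative size $\nu$ is added to a Lipschitz modulus, the gap has exact order $\nu^{2/(1-\theta)}$. For a $\theta$-Hölder derivative it is $\exp(-\Theta(1/(1-\theta)))$ as $\theta\to1$. The classical majorizing sequence leaves gaps of order at least $\nu$ and $1-\theta$, respectively.

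*Keywords:* Generalized equations; Generalized Newton method; Maximal monotone operators; Kantorovich theorem; Hölder continuous derivative

## 1. Introduction

Throughout this paper $H$ is a real Hilbert space, $f$ is a Fréchet differentiable map from a subset of $H$ into $H$, and $g\subset H\times H$ is maximal monotone. The generalized equation

$$f(u)+g(u)\ni0\tag{1.1}$$

covers operator equations, variational inequalities and complementarity problems. The generalized Newton method, which goes back to Josephy [11], is the scheme

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})\ni0,\qquad m=0,1,\dots.\tag{1.2}$$

Suppose that the coercivity constant of $f'(u_0)$ and the monotonicity modulus of $g$ have a positive sum $c$. Uko [18, Theorem 2.11] proved that (1.2) converges if $f'$ has Lipschitz constant $M$, the residual at $u_0$ is at most $ca_0$, and $h_0=Ma_0/c\le\frac12$.

Uko and Argyros [19] later gave a weak Kantorovich version of this result. Zhang, Wang and Guu [21] and Silva [16] treated generalized Lipschitz and majorant conditions; in [16] the residual bound is replaced by $\|u_1-u_0\|\le a_0$. Ferreira and Silva [8] replaced monotonicity by strong regularity. These extensions still require $f'$ to be locally Lipschitz. Semilocal theorems for nonsmooth problems, based on contraction estimates, can be found in [6,12,15].

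We are concerned with the weaker hypothesis

$$\|f'(x)-f'(y)\|\le\omega(\|x-y\|),\tag{1.3}$$

where $\omega$ is concave and increasing. Let $\|u_1-u_0\|\le a_0$, define $R$ by $\omega(R)=c$, and set

$$\Omega(t)=\int_0^t\omega(r)\,dr,\qquad\psi(t)=c(a_0-t)+\Omega(t),\qquad a_E=R-\frac{\Omega(R)}c.\tag{1.4}$$

The majorant $\psi$ is smallest at $R$, and it has a zero exactly when $a_0\le a_E$. This is the sharp condition for the existence of a solution. Let $a_N\le a_E$ be the corresponding threshold for the convergence of (1.2); it is defined precisely in Section 3. For $\omega(t)=Mt$ we have $a_N=a_E=c/(2M)$.

For $\omega(t)=Lt^\theta$ and $g=0$, Vertgeim [20] obtained a solution through the chord method, but needed a stronger condition for Newton's method. That condition was relaxed several times; see [1,5,7]. Cianciaruso and De Pascale [5] called the region between the two conditions "terra incognita" and asked for its size. Argyros [2] and Argyros, Cho and George [3] narrowed it when a smaller Hölder constant centered at $u_0$ is available. Galperin [9] showed, within the majorant theory in Banach spaces, that the gap cannot be closed, and computed its size there.

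As far as we know, the published criteria that use only $(\omega,c,a_0)$ and reduce to $h_0\le\frac12$ in the Lipschitz case all guarantee that the sequence

$$t_0=0,\qquad t_1=a_0,\qquad t_{m+1}=t_m+\frac{\Omega(t_m-t_{m-1})}{c-\omega(t_m)}\tag{1.5}$$

stays below $R$. We show that in Hilbert space, near the Lipschitz case, the true gap is of much smaller order than the gap left by (1.5).

Write $\omega(t)=Mt+\varepsilon(t)$, let $r_0$ be the first zero of $\psi$, and put $\lambda=R-r_0$. The main theorem, proved in Section 2, assumes (1.3) on the ball of radius $R$ about $u_0$. It states that (1.2) converges if $a_0\le a_E$ and

$$\varepsilon(t)\le\kappa Mt\qquad\text{for all }t\ge\lambda,\tag{1.6}$$

where $\kappa>0$ is an absolute constant. For $\varepsilon=0$ this criterion is $h_0\le\frac12$.

In Section 3 we show that (1.6) is optimal up to the value of $\kappa$. We then obtain the following bounds for $0<\theta<1$, written here for $c=1$:

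$$\tfrac12(\nu/42)^{2/(1-\theta)}\le a_E-a_N\le(\nu/\kappa)^{2/(1-\theta)}\qquad\text{if }\omega(t)=t+\nu t^\theta,\ 0<\nu\le\tfrac12,$$

$$\tfrac\theta2\,43^{-2/(1-\theta)}\le a_E-a_N\le8(1+\kappa)^{-2/(1-\theta)}\qquad\text{if }\omega(t)=t^\theta.$$

The upper bounds appear to be new even for $g=0$. Our value of $\kappa$ is very small, so they improve on earlier criteria asymptotically, as $\nu\to0$ or $\theta\to1$. We do not determine $a_N$ exactly, and we make no claim for Banach spaces.

## 2. The main results

We denote open and closed balls by $B(x,r)$ and $B[x,r]$. Let $D\subset H$ be closed and convex, with interior $D_0$, and let $u_0\in D_0$. The map $f:D\to H$ is assumed to be continuous on $D$ and Fréchet differentiable on $D_0$, with

$$\|f'(x)-f'(y)\|\le\omega(\|x-y\|)\quad\forall x,y\in D_0,\qquad\omega(t)=Mt+\varepsilon(t).\tag{2.1}$$

Here $M>0$, and $\varepsilon$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\varepsilon(0)=0$. The operator $g$ is maximal monotone and, for some $\alpha\ge0$,

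$$(y_1-y_2,x_1-x_2)\ge\alpha\|x_1-x_2\|^2\qquad\text{whenever }y_i\in g(x_i).\tag{2.2}$$

Weak coercivity at the starting point means that

$$(f'(u_0)x,x)\ge c_0\|x\|^2\quad\forall x\in H,\qquad c\equiv c_0+\alpha>0.\tag{2.3}$$

We use the following known facts.

- If $A$ is a bounded linear operator and $(Ax,x)\ge c'\|x\|^2$ with $c'>-\alpha$, then $Az+g(z)\ni b$ has exactly one solution for each $b\in H$ [18, Lemma 2.2]. In particular $u_1$ exists.
- A continuous monotone map on a nonempty closed convex set $C$, plus the normal cone operator of $C$, is maximal monotone. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [14].
- A maximal monotone operator has a closed graph, and it is surjective if its domain is bounded [4].

Let $a_0>0$, and let $R,\Omega,\psi,a_E$ be as in (1.4). When $a_0\le a_E$, the strictly convex function $\psi$ has zeros $r_0\le R\le R_0$, and $a_0<r_0$. We put $\lambda=R-r_0$. In this notation Uko's theorem reads as follows.

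**Theorem 2.1** ([18, Theorem 2.11]). *Let (2.1)–(2.3) hold with $\varepsilon=0$, and let $\|f(u_0)+v_0\|\le ca_0$ for some $v_0\in g(u_0)$. If $h_0=Ma_0/c\le\frac12$ and $B[u_0,r_0]\subset D_0$, then the iterates (1.2) converge to a solution $u\in B[u_0,r_0]$, with*

$$\|u_m-u\|\le\frac{a_0}{h_0}(2h_0)^{2^m}2^{-m}.$$

*There is no other solution in $B(u_0,R_0)\cap D$.*

To remove the restriction $\varepsilon=0$, we compare the iterates with points on a continuation path from $u_1$ to the solution. Continuation is a classical device (cf. [13]). What we add is that the iterates follow this path closely until a bounded number of steps before they enter the region of local convergence. The losses caused by $\varepsilon$ therefore do not accumulate as they do in (1.5).

For the rest of this section we fix

$$\kappa=2^{-71},\qquad K=1+\kappa,$$

and assume (2.1)–(2.3) together with

$$B(u_0,R)\subset D_0,\qquad\|u_1-u_0\|\le a_0\le a_E,\qquad\varepsilon(t)\le\kappa Mt\quad\forall t\ge\lambda.\tag{2.4}$$

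After a translation, $u_0=0$. We also replace $f$ by $(f+\alpha I)/M$ and $g$ by $(g-\alpha I)/M$. The latter operator is maximal monotone, because a proper monotone extension of it would yield one of $g$. This substitution divides $\omega$ and $c$ by $M$. It preserves the solutions, the iterates and the numbers $R,r_0,R_0,\lambda$. In the lemmas and proofs of this section we therefore take $u_0=0$, $\alpha=0$ and $M=1$.

Write $B=B(0,R)$, $F=f+g$, $f_x(y)=f(x)+f'(x)(y-x)$, and

$$\delta(x)=R-\|x\|,\qquad\gamma(d)=c-\omega(R-d),\qquad\Gamma(d)=\int_0^d\gamma(r)\,dr,\qquad\sigma(d)=\frac{\Gamma(d)}{\gamma(d)}.$$

The function $\gamma$ is convex and increasing on $[0,R]$, with $\gamma(0)=0$ and $\gamma(R)=\omega(R)\le KR$. Hence, for $0<d\le R$,

$$d\le\gamma(d)\le Kd,\qquad\frac d{2K}\le\sigma(d)\le\frac d2.\tag{2.5}$$

We also have $\psi(t)=\Gamma(R-t)-\Gamma(\lambda)$ on $[0,R]$. Since $\varepsilon$ is nondecreasing, (2.4) gives

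$$\omega(t)\le t+\kappa\max\{t,\lambda\}\qquad\forall t\ge0.\tag{2.6}$$

Finally, (2.1) and (2.3) imply that for $x\in B$, $y\in D$ and $h\in H$,

$$\|f(y)-f_x(y)\|\le\Omega(\|y-x\|),\qquad(f'(x)h,h)\ge\gamma(\delta(x))\|h\|^2.\tag{2.7}$$

Thus for each $x\in B$ there is a unique point $N(x)$ with $-f_x(N(x))\in g(N(x))$, and (1.2) becomes $u_{m+1}=N(u_m)$.

**Lemma 2.2.** *Let $x,y\in\overline B$, $\rho=\|x-y\|$ and $P=(f(x)-f(y),x-y)$. Then $P>0$ if $x\ne y$, and*

(a) $P\ge\frac12\delta(x)\rho^2$;

(b) $P\ge\rho\,[\Gamma(\delta(x))-\Gamma(\delta(y))]$;

(c) $P\ge\rho\,[\Gamma(d)-\Gamma(d-\rho)]$ *whenever* $\rho\le d\le\delta(x)$.

**Proof.** We may assume $x\ne y$. The points $x_t=x+t(y-x)$, $0<t<1$, lie in $B$, so (2.7) gives

$$P\ge\rho^2\int_0^1\gamma(\delta(x_t))\,dt>0.$$

Since $\delta$ is concave, $\delta(x_t)\ge(1-t)\delta(x)+t\delta(y)$. Together with (2.5) this proves (a).

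If $\delta(x)>\delta(y)$, the same inequality bounds the integral below by $[\Gamma(\delta(x))-\Gamma(\delta(y))]/[\delta(x)-\delta(y)]$. The denominator is at most $\rho$, which proves (b). If $\delta(x)\le\delta(y)$, then (b) is trivial.

Part (c) follows from $\delta(x_t)\ge d-t\rho$. □

The next lemma collects estimates for one Newton step. Parts (a) and (b) are the estimates used in [18], written for a general modulus.

**Lemma 2.3.** (a) *If $x\in B$, $y\in D$ and $w\in F(y)$, then*

$$\gamma(\delta(x))\,\|N(x)-y\|\le\|w\|+\Omega(\|y-x\|).$$

(b) *If $x\in B$ and $N(x)\in D$, then $F(N(x))$ contains a vector of norm at most $\Omega(\|N(x)-x\|)$.*

(c) *If $\delta(z)\ge d>0$, $\|N(z)-z\|\le0.501\,d$ and $\|x-z\|\le0.01\,d$, then $x\in B$ and*

$$\|N(x)-N(z)\|\le0.517\,\omega(\|x-z\|).$$

**Proof.** (a) We have $w-f(y)\in g(y)$ and $-f_x(N(x))\in g(N(x))$. Monotonicity of $g$ gives

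$$(f'(x)(N(x)-y),N(x)-y)\le(f(y)-f_x(y)-w,N(x)-y),$$

and we apply (2.7).

(b) Take the vector $f(N(x))-f_x(N(x))$.

(c) Let $\rho=\|x-z\|$. Then $\delta(x)\ge0.99\,d$. Monotonicity of $g$ at $N(x)$ and $N(z)$ yields, as in (a),

$$0.99\,d\,\|N(x)-N(z)\|\le\|f_z(N(z))-f_x(N(z))\|.$$

The vector on the right equals $f(z)-f_x(z)+(f'(z)-f'(x))(N(z)-z)$. Since $\Omega(\rho)\le\rho\,\omega(\rho)$, its norm is at most $(\rho+0.501\,d)\,\omega(\rho)\le0.511\,d\,\omega(\rho)$. □

We now construct the comparison points, and with them the solution. Define

$$d_1=R-a_0>0,\qquad d_{m+1}=d_m-\sigma(d_m).$$

**Lemma 2.4.** *For $m\ge1$,*

$$\tfrac12d_m\le d_{m+1}\le\tfrac K2d_m,\qquad d_m\le K^22^{1-m}d_1.\tag{2.8}$$

*Problem (1.1) has exactly one solution $u$ in $B[0,r_0]$, and no other solution in $B(0,R_0)\cap D$. Moreover, there are points $z_m$ and vectors $w_m\in F(z_m)$, with $z_1=u_1$, such that*

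$$\delta(z_m)\ge d_m,\quad\|w_m\|\le\Gamma(d_m),\quad\|z_{m+1}-z_m\|\le\sigma(d_m),\quad\|z_m-u\|\le d_m.\tag{2.9}$$

**Proof.** The first part of (2.8) follows from (2.5) and $1-1/(2K)\le K/2$.

For the second part, put $\mu(d)=\gamma(d)/d$. This function is nondecreasing, with values in $[1,K]$. Convexity gives $\Gamma(d)\ge d\,\gamma(d/2)$, and we have $d_{m+2}\le d_m/2$. Therefore

$$\frac{2d_{m+1}}{d_m}\le2-\frac{\mu(d_m/2)}{\mu(d_m)}\le\frac{\mu(d_m)}{\mu(d_m/2)}\le\frac{\mu(d_m)}{\mu(d_{m+2})}.$$

A product of consecutive bounds of this kind telescopes and is at most $K^2$.

Next we construct the $z_m$. Clearly $\delta(u_1)\ge d_1$. Lemma 2.3(b) provides $w_1\in F(u_1)$ with

$$\|w_1\|\le\Omega(a_0)=\psi(a_0)\le\Gamma(d_1).$$

Set $w_m=[\Gamma(d_m)/\Gamma(d_1)]\,w_1$, and suppose that $z_m$ has been found with $w_m\in F(z_m)$ and $\delta(z_m)\ge d_m$. Choose $r$ with $\sigma(d_m)<r<d_m$, and let $C=B[z_m,r]\subset B$.

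By Lemma 2.2 and the facts quoted above, the sum of $F$ and the normal cone operator of $C$ is maximal monotone and surjective. So there are $z\in C$ and a normal vector $v$ to $C$ at $z$ such that $w_{m+1}-v\in F(z)$. Put $\rho=\|z-z_m\|$. Since $(v,z-z_m)\ge0$, monotonicity of $g$ and Lemma 2.2(c) give

$$\rho\,[\Gamma(d_m)-\Gamma(d_m-\rho)]\le(w_{m+1}-w_m,z-z_m)\le\rho\,[\Gamma(d_m)-\Gamma(d_{m+1})].$$

Thus $\rho\le\sigma(d_m)<r$, and so $v=0$. We take $z_{m+1}=z$; then $\delta(z_{m+1})\ge d_{m+1}$.

Since $\|z_{m+1}-z_m\|\le d_m-d_{m+1}$ and $d_m\to0$, the $z_m$ converge to some $u\in\overline B$, and (2.9) holds. As $w_m\to0$ and the graph of $g$ is closed, $u$ solves (1.1). By Lemma 2.2 it is the only solution in $\overline B$.

Finally, let $y\in D$ be any solution. Lemma 2.3(a) with $x=0$ gives $c\|u_1-y\|\le\Omega(\|y\|)$, whence $\psi(\|y\|)\ge0$. So $\|y\|\le r_0$ or $\|y\|\ge R_0$. Since either $R<R_0$ or $r_0=R=R_0$, the remaining assertions follow. □

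Put

$$\delta_*=\delta(u)\ge\lambda,\qquad\eta_m=\delta_*/d_m.$$

The following lemma is the key step. When $\eta_m$ is small, Lemma 2.2(b) is nearly an equality for the pair $z_m,u$. Applying it again at a slightly displaced point then almost determines the Newton step from $z_m$. The principle is the one behind Glaeser's inequality [10]: a smooth nonnegative function has a small derivative where its value is small.

**Lemma 2.5.** *If $\eta_m\le\frac1{10}$, then $\|N(z_m)-z_{m+1}\|\le3\sqrt{\eta_m}\,d_m$.*

**Proof.** It suffices to prove the bound $3\sqrt\eta\,d_m$ for every $\eta\in(0,\frac1{10}]$ with $\eta\ge\eta_m$. Write $z=z_m$, $d=d_m$, $\gamma=\gamma(d)$ and $\sigma=\sigma(d)$, so that $\Gamma(d)=\gamma\sigma$. Let $E=\|u-z\|$. By (2.9) and $E\ge\delta(z)-\delta_*$,

$$(1-\eta)d\le E\le d.$$

Set

$$e=(u-z)/E,\qquad h=N(z)-z,\qquad s=\|h\|,\qquad q=(h,e),\qquad p=z+\eta h.$$

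Lemma 2.3(a), with $x=y=z$, gives $q\le s\le\sigma\le d/2$. In particular $\delta(p)\ge d-\eta s>0$.

Consider $Q(y)=(f_z(y)-f(u),y-u)$. Since $-f(u)\in g(u)$, monotonicity of $g$ gives

$$Q(z)\le(w_m,z-u)\le\gamma\sigma E,\qquad Q(z+h)\le0.$$

The function $t\mapsto Q(z+th)$ is quadratic, with leading coefficient $(f'(z)h,h)\ge\gamma s^2$. Consequently

$$Q(p)=(1-\eta)Q(z)+\eta Q(z+h)-\eta(1-\eta)(f'(z)h,h)\le(1-\eta)\gamma(\sigma E-\eta s^2).\tag{2.10}$$

On the other hand, Lemma 2.2(b) and (2.7) give

$$Q(p)\ge\|p-u\|\,[\Gamma(\delta(p))-\Gamma(\delta_*)-\Omega(\eta s)].$$

We estimate each term. By convexity of $\Gamma$,

$$\Gamma(\delta(p))\ge\Gamma(d-\eta s)\ge\gamma(\sigma-\eta s)>0.$$

Also $E-\eta q=(u-p,e)\le\|p-u\|\le1.05\,d$. Since $\lambda\le\delta_*\le\eta d$, (2.5) and (2.6) yield

$$\Gamma(\delta_*)+\Omega(\eta s)\le\left(\tfrac K2+\tfrac18+\tfrac\kappa2\right)\eta^2d^2\le\tfrac23\eta^2d^2.$$

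Using $d\le\gamma$, we obtain

$$Q(p)\ge\gamma(E-\eta q)(\sigma-\eta s)-\gamma\eta^2d^2.\tag{2.11}$$

Combining (2.10) with (2.11), expanding, and dividing by $\gamma\eta$, we find

$$(E-s)(\sigma-s)+(\sigma-\eta s)(s-q)\le\eta d^2.$$

The factors $E-s$ and $\sigma-\eta s$ are at least $0.4\,d$, and the other two factors are nonnegative. Hence $\sigma-q\le2.5\,\eta d$, and

$$\|h-\sigma e\|^2=s^2-2\sigma q+\sigma^2\le2\sigma(\sigma-q)\le4\eta d^2.$$

Now let $k=z_{m+1}-z$. By (2.9), $\|k\|\le\sigma$ and

$$(k,e)\ge E-\|u-z_{m+1}\|\ge(1-\eta)d-(d-\sigma)=\sigma-\eta d.$$

Therefore $\|k-\sigma e\|^2\le2\sigma\eta d\le\eta d^2$. The triangle inequality gives $\|h-k\|\le3\sqrt\eta\,d$. □

We can now prove the main theorem, which we state without the normalization.

**Theorem 2.6.** *Let $g$ be maximal monotone and let (2.1)–(2.3) hold. Suppose that $B(u_0,R)\subset D_0$, that $\|u_1-u_0\|\le a_0\le a_E$, and that*

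$$\varepsilon(t)\le\kappa Mt\qquad\text{for all }t\ge\lambda=R-r_0,$$

*where $\kappa$ is the absolute constant fixed above. Then:*

(a) *Problem (1.1) has exactly one solution $u$ in $B[u_0,r_0]$, and no other solution in $B(u_0,R_0)\cap D$.*

(b) *The iterates (1.2) are uniquely defined, lie in $B(u_0,R)$, and satisfy $\|u_m-u\|\le3R\,2^{-m}$.*

(c) *If $a_0<a_E$, the convergence is superlinear:*

$$\|u_{m+1}-u\|\le\frac3{M\lambda}\,\Omega(\|u_m-u\|),\qquad m=0,1,\dots.$$

**Proof.** Part (a) is contained in Lemma 2.4. Let $n$ be the first index with $\eta_n\ge2^{-28}$; if $\delta_*=0$, put $n=\infty$. By (2.8),

$$\sqrt{\eta_{m+1}}\ge1.4\sqrt{\eta_m}\quad(m\ge1),\qquad\eta_m<2^{-27}\quad(1<m\le n).\tag{2.12}$$

*Step 1: the iterates up to index $n$.* We show by induction that, for every integer $m$ with $1\le m\le n$, the iterate $u_m$ exists and

$$\xi_m\equiv\|u_m-z_m\|/d_m\le\min\{25\sqrt{\eta_m},\,0.003\}.\tag{2.13}$$

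We have $\xi_1=0$. Suppose that (2.13) holds for some $m<n$. By Lemma 2.3(a) and (2.9), $\|N(z_m)-z_m\|\le d_m/2$. So Lemma 2.3(c) applies to $u_m$ and $z_m$, and $u_{m+1}$ exists. From (2.6) we get $\omega(t)\le Kt+\kappa\eta_md_m$. Together with Lemma 2.5 this gives

$$\|u_{m+1}-z_{m+1}\|\le0.517\,(K\xi_m+\kappa\eta_m)d_m+3\sqrt{\eta_m}\,d_m.$$

Dividing by $d_{m+1}\ge d_m/2$ and using (2.12), we obtain

$$\xi_{m+1}\le1.1\,\xi_m+7\sqrt{\eta_m}\le34.5\sqrt{\eta_m}\le25\sqrt{\eta_{m+1}}<25\cdot2^{-27/2}<0.003.$$

This proves (2.13). By (2.9), it follows that

$$\|u_m-u\|\le1.05\,d_m,\qquad\delta(u_m)\ge0.99\,d_m\qquad(1\le m\le n).\tag{2.14}$$

If $n=\infty$, we pass directly to Step 5.

*Step 2: the Newton sequence starting at $z_n$.* Let $d=d_n$. Then $\lambda\le d$. For $n=1$ this follows from $a_0<r_0$, and for $n>1$ from (2.12). Thus (2.6) gives

$$\omega(t)\le t+\kappa d\qquad(0\le t\le d).\tag{2.15}$$

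Put $\tau_0=d$. As long as $\tau_j>2^{-30}d$, define

$$s_j=\frac{\tau_j}2+\frac{\kappa d(2d-\tau_j)}{\tau_j},\qquad\tau_{j+1}=\tau_j-s_j.$$

The second term of $s_j$ is positive and at most $2^{61}\kappa\tau_j=2^{-10}\tau_j$. Therefore

$$s_j\le0.501\,\tau_j,\qquad0.499\,\tau_j\le\tau_{j+1}\le\tfrac12\tau_j.\tag{2.16}$$

The construction stops at an index $J\le30$, with $2^{-32}d\le\tau_J\le2^{-30}d$.

Let $y_0=z_n$ and $y_{j+1}=N(y_j)$. We claim that for $0\le j\le J$ the point $y_j$ exists and there is $v_j\in F(y_j)$ with

$$\delta(y_j)\ge\tau_j,\qquad\|v_j\|\le\tfrac12\tau_j^2+\kappa d(2d-\tau_j).\tag{2.17}$$

For $j=0$ we take $v_0=w_n$, whose norm is at most $\Gamma(d)\le Kd^2/2$. Suppose that (2.17) holds for some $j<J$. Lemma 2.3(a) gives $\|y_{j+1}-y_j\|\le\|v_j\|/\tau_j\le s_j$, so $\delta(y_{j+1})\ge\tau_{j+1}$. Lemma 2.3(b) and (2.15) then provide $v_{j+1}\in F(y_{j+1})$ with

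$$\|v_{j+1}\|\le\tfrac12s_j^2+\kappa ds_j=\tfrac12\tau_{j+1}^2+\kappa d(2d-\tau_{j+1}).$$

The equality holds because $\frac12s_j^2-\frac12\tau_{j+1}^2=\tau_js_j-\frac12\tau_j^2=\kappa d(2d-\tau_j)$. This proves (2.17).

For $j\le J$ we have $2\kappa d^2\le2^{-6}\tau_j^2$. Lemma 2.2(a) and monotonicity of $g$ therefore give

$$\|y_j-u\|\le2\|v_j\|/\tau_j\le1.04\,\tau_j.\tag{2.18}$$

*Step 3: comparison of $u_{n+j}$ with $y_j$.* We show that, for $0\le j\le J$,

$$\zeta_j\equiv\|u_{n+j}-y_j\|/\tau_j\le1.04^{\,j}\,(0.003+2^{-41}j)<0.01.$$

The last inequality holds because $J\le30$ and $1.04^{30}<3.3$. The case $j=0$ follows from (2.13). If the estimate holds for some $j<J$, then Lemma 2.3(c) applies to $u_{n+j}$ and $y_j$, with $\tau_j$ in place of $d$. Together with (2.15) and (2.16) it gives

$$\zeta_{j+1}\le\frac{0.517}{0.499}\Big(\zeta_j+\frac{\kappa d}{\tau_j}\Big)\le1.04\,(\zeta_j+2^{-41}),$$

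which completes the induction. By (2.17) and (2.18),

$$\|u_{n+j}-u\|\le1.05\,\tau_j,\qquad\delta(u_{n+j})\ge0.99\,\tau_j\qquad(0\le j\le J).\tag{2.19}$$

*Step 4: the remaining iterates.* The choice of $n$ gives $\tau_J\le2^{-30}d\le\delta_*/4$. Hence $\|u_{n+J}-u\|\le\delta_*/3$.

Let $x$ be any point with $\rho=\|x-u\|\le\delta_*/3$. Then $\delta(x)\ge2\delta_*/3$, and Lemma 2.3(a) and (2.6) give

$$\|N(x)-u\|\le\frac{\rho^2/2+\kappa\delta_*\rho}{2\delta_*/3}\le\frac\rho2.$$

So all later iterates exist, stay in $B[u,\delta_*/3]$, and have errors that are at least halved at each step.

*Step 5: the error bounds.* If $n$ is finite, then $\tau_j\le2^{-j}d_n$ for $j\le J$, and $2^{-j}d_n\le d_{n+j}$ for all $j$. In every case, (2.14), (2.19) and Step 4 therefore show that

$$\|u_m-u\|\le1.05\,d_m\qquad(m\ge1).$$

Now (b) follows from (2.8) and $\|u_0-u\|\le R$.

The same estimates give $\|u_m-u\|\le2\delta(u_m)$ for all $m\ge0$. Hence

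$$\lambda\le\delta_*\le\delta(u_m)+\|u_m-u\|\le3\delta(u_m),$$

and (c) follows from Lemma 2.3(a) with $x=u_m$ and $y=u$. □

**Remark 2.7.** If $\varepsilon=0$, the condition on $\varepsilon$ is void, $a_0\le a_E$ means $h_0\le\frac12$, and $\lambda=(c/M)\sqrt{1-2h_0}$. Uko's residual bound implies $\|u_1-u_0\|\le a_0$, by the argument of Lemma 2.3(a). So we recover the convergence criterion and the uniqueness region of Theorem 2.1, with quadratic convergence when $h_0<\frac12$. There are two differences in this special case. Our error constants are larger. Also, as in Theorem 14 of the arXiv version of [16], the hypotheses are imposed on $B(u_0,R)$ rather than on $B[u_0,r_0]$.

**Remark 2.8.** If $\lambda>0$, concavity reduces the condition on $\varepsilon$ to the single inequality $\varepsilon(\lambda)\le\kappa M\lambda$. The quotient $\varepsilon(t)/t$ may be unbounded as $t\to0$, so $f'$ need not be locally Lipschitz anywhere. We have not tried to optimize $\kappa$.

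## 3. The size of the gap

We keep the definitions of $\gamma$ and $\Gamma$, but no longer assume (2.4) or the normalization $M=1$. The function $\gamma$ is still convex, $\gamma(d)\ge Md$, and

$$c(a_E-a_0)=-\psi(R)=\Gamma(\lambda)\qquad(0<a_0\le a_E).\tag{3.1}$$

The condition $a_0\le a_E$ in Theorem 2.6 cannot be relaxed. Indeed, for $a_0>a_E$ the scalar function

$$f(t)=-ca_0+\int_0^t\big[c-\omega(\min\{|r|,R\})\big]\,dr$$

has no zero. The next result shows that the condition on $\varepsilon$ is also necessary, up to the value of the constant. Two-cycles are a familiar way of proving that convergence radii are sharp (cf. [17]). Here we insert one into the Newton sequence of the majorant.

**Theorem 3.1.** *Let $\omega$ be as in (2.1), let $c>0$ and $0<a_0<a_E$, and suppose that*

$$\varepsilon(\lambda)\ge42M\lambda,\qquad4\lambda\le R,\qquad\gamma(4\lambda)\le8M\lambda.\tag{3.2}$$

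*Then there is a function $f:\mathbb R\to\mathbb R$ satisfying (2.1), with $f(0)=-ca_0$ and $f'(0)=c$, whose Newton iterates from $u_0=0$ end in a cycle of period two. Its derivative is positive, and is constant on $(-\infty,0]$ and on $[R,\infty)$.*

**Proof.** The Newton iterates $x_0=0$, $x_{k+1}=x_k-\psi(x_k)/\psi'(x_k)$ of the convex function $\psi$ increase to $r_0$. Since $\Gamma(d)\le d\gamma(d)/2$, each step is at most $(R-x_k)/2$.

Let $k$ be the first index for which $d=R-x_k\le4\lambda$. Then $d\ge2\lambda$. By convexity and (3.2), $\gamma(d)\le2Md$. The step $s=x_{k+1}-x_k$ therefore satisfies

$$2\lambda\ge s=\frac{\Gamma(d)-\Gamma(\lambda)}{\gamma(d)}\ge\frac{d^2-\lambda^2}{4d}\ge\frac{3d}{16}.$$

By concavity, $\omega(r)\ge43Mr$ on $[0,\lambda]$. Hence

$$2\Omega(s/2)\ge\tfrac{43}4Ms^2\ge2Mds\ge s\gamma(d).\tag{3.3}$$

Let $I=(x_k,x_{k+1})$ and $t^+=\max\{t,0\}$, and define

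$$p_0(t)=c-\omega(\min\{t^+,x_{k+1}\}),$$

$$p_1(t)=\max\big\{p_0(t),\ p_0(x_{k+1})+\omega(\operatorname{dist}(t,\mathbb R\setminus I))\big\}.$$

Both functions are positive, and they agree outside $I$. Both have modulus of continuity $\omega$, because $\omega$ is increasing and subadditive. Since $p_0(x_k)=\gamma(d)$, (3.3) gives

$$\int_Ip_0\le s\,[p_0(x_k)+p_0(x_{k+1})]\le\int_Ip_1.$$

Choose a convex combination $p$ of $p_0$ and $p_1$ whose integral over $I$ equals the middle term, and put $f(t)=-ca_0+\int_0^tp$.

On $[0,x_k]$ we have $f=-\psi$ and $f'=-\psi'$. So the Newton iterates of $f$ begin with $x_0,\dots,x_{k+1}$. Moreover $f(x_k)=-s\,p(x_k)$, and the choice of $p$ gives $f(x_{k+1})=s\,p(x_{k+1})$. The iterate following $x_{k+1}$ is therefore $x_k$. □

**Remark 3.2.** If $\varepsilon(R)\le MR$, the last two conditions in (3.2) follow from the first. For all such moduli, and for $\lambda>0$, convergence is guaranteed when $\varepsilon(\lambda)/(M\lambda)\le\kappa$ and can fail when $\varepsilon(\lambda)/(M\lambda)\ge42$.

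We now define $a_N$. Fix $\omega$ and $c$. Call $a_0\in(0,a_E]$ *admissible* if the iterates (1.2) stay in $B(u_0,R)$ and converge to a solution for every problem, in every Hilbert space, that satisfies (1.3) on $D_0\supset B(u_0,R)$, together with (2.2), (2.3) and $\|u_1-u_0\|\le a_0$. Every positive number below an admissible number is admissible. Let $a_N$ be the supremum of the admissible numbers, with $\sup\emptyset=0$.

**Corollary 3.3.** *Let $\omega(t)=Mt+Lt^\theta$ with $0<\theta<1$, and suppose that $\nu=Lc^{\theta-1}M^{-\theta}$ lies in $(0,\frac12]$. Then*

$$\frac12\Big(\frac\nu{42}\Big)^{2/(1-\theta)}\le\frac Mc\,(a_E-a_N)\le\Big(\frac\nu\kappa\Big)^{2/(1-\theta)}.$$

**Proof.** Rescaling the variable and the operators, we may take $M=c=1$ and $\varepsilon(t)=\nu t^\theta$. From $R+\nu R^\theta=1$ we get $\frac12\le R\le1$. Hence $d\le\gamma(d)\le d/R\le2d$, and (3.1) gives

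$$\tfrac12\lambda^2\le a_E-a_0\le\lambda^2.$$

Let $\Lambda=(\nu/\kappa)^{1/(1-\theta)}$. If $0<a_0\le a_E-\Lambda^2$, then $\lambda\ge\Lambda$, so $\varepsilon(t)\le\kappa t$ for $t\ge\lambda$. By Theorem 2.6, $a_0$ is admissible. This proves the upper bound, which is trivial if there is no such $a_0$.

For the lower bound, choose $a_0$ so that $\lambda=(\nu/42)^{1/(1-\theta)}\le1/84$. Then (3.2) holds, and $a_0$ is not admissible by Theorem 3.1. □

The next corollary concerns the question of Cianciaruso and De Pascale [5]. In Hilbert space it determines the logarithm of the gap up to constant factors as $\theta\to1$.

**Corollary 3.4.** *Let $\omega(t)=Lt^\theta$ with $0<\theta<1$, so that $R=(c/L)^{1/\theta}$ and $a_E=\theta R/(1+\theta)$. Then*

$$\frac\theta2\,43^{-2/(1-\theta)}\le\frac{a_E-a_N}R\le8\,(1+\kappa)^{-2/(1-\theta)}.$$

**Proof.** We may take $L=c=R=1$. Put $M=\theta$, and define $\varepsilon(t)=t^\theta-\theta t$ for $t\le1$ and $\varepsilon(t)=1-\theta$ for $t\ge1$. This function is concave and nondecreasing. The modulus $Mt+\varepsilon(t)$ equals $t^\theta$ on $[0,1]$ and majorizes it elsewhere, so it has the same $R$, $a_E$ and $\lambda$. Since $\theta d\le\gamma(d)\le d$, (3.1) gives

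$$\tfrac\theta2\lambda^2\le a_E-a_0\le\tfrac12\lambda^2.$$

For $\lambda>0$, condition (1.6) is equivalent to $\lambda\ge\Lambda\equiv(K\theta)^{-1/(1-\theta)}$. As in the previous proof, Theorem 2.6 yields $a_E-a_N\le\Lambda^2/2$. For $\theta\ge\frac12$ we have $\theta^{-1/(1-\theta)}\le4$, which gives the upper bound. For $\theta<\frac12$ that bound exceeds $1$ and is trivial.

Now choose $a_0$ so that $\lambda=43^{-1/(1-\theta)}\le1/43$. Then $\varepsilon(\lambda)=(43-\theta)\lambda\ge42M\lambda$, and

$$\gamma(4\lambda)=1-(1-4\lambda)^\theta\le4\theta\lambda(1-4\lambda)^{\theta-1}\le8M\lambda.$$

Thus Theorem 3.1 applies. The derivative constructed there is constant on either side of $[0,1]$, so it has modulus $t^\theta$ on the whole line. Hence $a_0$ is not admissible, and the lower bound follows. □

**Remark 3.5.** No analysis of the sequence (1.5) can give upper bounds of these orders. Suppose that $t_m<R$ for all $m$, and put $\Delta_m=\Omega(t_m-t_{m-1})-\psi(t_m)$. Then $\Delta_1=0$ and

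$$\Delta_{m+1}-\Delta_m=\int_0^{t_{m+1}-t_m}[\omega(r)+\omega(t_m)-\omega(t_m+r)]\,dr\ge0.$$

Since the $t_m$ converge, $\Delta_2\le\lim\Delta_m\le-\psi(R)=c(a_E-a_0)$.

Take the normalizations used in the last two proofs, with $\nu=1$ in the pure Hölder case, and let $a_0\ge\frac14$. Then $t_2-t_1\ge a_0^2/2\ge1/32$. For $0<r\le1/32$ we have $(a_0+r)^\theta-a_0^\theta\le\theta a_0^{\theta-1}r\le\theta r^\theta$. So the integrand for $m=1$ is at least $\nu(1-\theta)r$ on this interval, and

$$a_E-a_0\ge\frac{\nu(1-\theta)}{2048}.$$

Every criterion that keeps (1.5) below $R$ therefore loses at least a term of first order in $\nu$, or in $1-\theta$. By Corollaries 3.3 and 3.4, the method itself loses only a term of order $\nu^{2/(1-\theta)}$ as $\nu\to0$, or an exponentially small term as $\theta\to1$.
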